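# The Limits of Adversarial Resilience with Independent-Set Queries on Every Matroid, and Full-Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggarwal (2026) proved that submodular maximization over a rank-$k$ matroid on $n$ elements keeps the factors $1/e$ and $1-1/e$ when every oracle value may be wrong by $\xi$. That algorithm loses $8k\xi$ and queries dependent sets. We determine, matroid by matroid, how far this can be improved. The answer involves two invariants of the matroid, $D\le\min\{k,\sqrt n\}$ and $W\le\sqrt{nk}$.

We attain both limiting factors with loss $8D\xi$ while querying only independent sets. Conversely, an algorithm making $Q$ queries, even to arbitrary sets, loses $\Omega(D\xi/\log Q)$. This holds on every matroid with $D$ above a constant; the monotone case also assumes two disjoint bases. For stochastic full-bandit learning of non-monotone rewards, the minimax $1/e$-regret is $\Theta(\min\{T,W^2\})$ on every sufficiently large loopless matroid. Allowing plays that are one deletion away from independent does not change this rate.

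The upper bounds rest on one construction. For every matroid and every interior point of its polytope, we give a random independent set that has those marginals and satisfies weak negative regression.

## 1 Introduction

Let $M=(U,\mathcal I)$ be a matroid of rank $k$ on $n$ elements, let $f:2^U\to[0,1]$ be submodular, and put $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. Suppose that an algorithm sees only a function $\widehat f$ with $|\widehat f-f|\le\xi$. If it guarantees expected value $(\alpha-\varepsilon)\mathrm{OPT}-\delta\xi$, we call $\delta$ its *sensitivity*.

Aggarwal (2026) shows that the SGS-Poisson process of Kulik et al. (2026) has sensitivity at most $8k$, with $\alpha=1/e$ in general and $\alpha=1-1/e$ for monotone $f$. The implementation makes $\widetilde O(nk^2\varepsilon^{-2})$ queries. They lie in the family $\mathcal I^{+1}$ of sets that are at most one deletion away from independent. The resulting bandit algorithm explores in $\mathcal I^{+1}$ and has regret $\widetilde O(n^{1/5}k^{4/5}T^{4/5})$.

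That paper notes that it proves no lower bound on the sensitivity, and it leaves strictly feasible exploration open. The two issues interact. A marginal computed from two values can be wrong by $2\xi$, and a base contains $k$ marginals. To do better, one would like to read many marginals from a large product sample, but such a sample is usually dependent. We show that the optimal sensitivity, up to a logarithm, is nevertheless attainable inside $\mathcal I$.

**The optimal sensitivity.** Let $P=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal I\}$, and define

$$
D=\max_{x\in P\setminus\{0\}}\min\Bigl\{\|x\|_1,\frac1{\|x\|_\infty}\Bigr\},
\qquad
W=\max_{x\in P}\sum_{j\in U}\sqrt{x_j}.
\tag{1}
$$

For uniform matroids, $D=\min\{k,\sqrt n\}$ and $W^2=nk$. Both can be much smaller. For $k-1$ coloops together with one parallel class, $D=\Theta(\sqrt k)$ and $W^2=\Theta(n+k^2)$.

Our algorithm makes $O(W^2\varepsilon^{-2}\log(2k))$ queries, all to independent sets, and guarantees

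$$
\mathbb E f(A_{\rm out})\ge
\begin{cases}
(1/e-\varepsilon)\mathrm{OPT}-8D\xi,& f\text{ general},\\
(1-1/e-\varepsilon)\mathrm{OPT}-8D\xi,& f\text{ monotone}
\end{cases}
\tag{2}
$$

(Theorem 5.5). With polynomially many queries, even to arbitrary sets, the sensitivity can be lowered by at most a further logarithmic factor (Theorem 6.3). The implementation of Aggarwal (2026) has sensitivity $\Theta(k)$ on every matroid (Proposition 6.5).

**A feasible substitute for product sampling.** Given $y$ in the interior of $P$, draw a weight vector $c$ with density proportional to $\exp(\langle c,y\rangle-\max_{I\in\mathcal I}c(I))$. Let $B$ be the maximum-weight independent set. Theorem 4.1 shows that $B$ has marginals exactly $y$, and that conditioning on $j\in B$ makes the rest of $B$ stochastically smaller. Hence the marginal value of $j$, measured only when $j$ is present, is at least its unconditional marginal value. This one-sided comparison is all that the continuous-greedy analysis needs.

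**Reading all marginals from one query.** We query a random subset of $B$ and correlate the answer with the coins that chose the subset. Bessel's inequality then bounds the bias of all the marginal estimates jointly. Rarely sampled elements can still be badly underestimated, so we give them a bonus. This keeps the sensitivity independent of $\varepsilon$.

**Full-bandit learning.** For non-monotone rewards, the minimax $1/e$-regret is $\Theta(\min\{T,W^2\})$, with universal constants (Theorem 7.2). The upper bound plays only in $\mathcal I$, while the lower bound allows $\mathcal I^{+1}$ in every round.

## 2 Related Work

### 2.1 Submodular Maximization with Inexact Oracles

For relative errors, Horel and Singer (2016) show that greedy tolerates errors of order $1/k$, and that errors $n^{-1/2+\beta}$ force exponentially many queries. Theorem 6.3 uses their planted-set method, with weights adapted to the matroid. Square-root amplification of a bounded error is known in approximately convex optimization (Risteski and Li, 2016) and in misspecified linear bandits (Lattimore et al., 2020).

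Our approximation inequalities are feasible versions of established ones. These are measured continuous greedy (Feldman et al., 2011), non-oblivious time weighting (Filmus and Ward, 2014; Lu et al., 2026), and delayed insertion (Buchbinder and Feldman, 2019).

### 2.2 Feasible Queries and Full-Bandit Learning

Zhang et al. (2019) show that feasible rounding cannot in general estimate the multilinear extension without bias. Wan and Zhang (2026) avoid this obstacle for monotone rewards by using balanced single exchanges. Quinn and Aggarwal (2026) extend that approach to noisy, biased and non-monotone rewards, and theirs is the closest result to ours. It already achieves strictly feasible exploration, but its bias term is linear in $k$ and its horizon-free $1/e$-regret is $O(nk^2)$.

We borrow their use of $Y^2\le Y$ for observations in $[0,1]$. Like them, we use square-root mirror descent (Audibert et al., 2014). Their results also cover adversarial reward sequences and the factor $0.4013$, which we do not treat.

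**Table 1.** Guarantees for general matroids.

| Paper | Sets queried | Sensitivity | $1/e$-regret |
|---|---|---|---|
| Aggarwal (2026) | $\mathcal I^{+1}$ | $8k$ | $\widetilde O(n^{1/5}k^{4/5}T^{4/5})$ |
| Quinn and Aggarwal (2026) | $\mathcal I$ | $O(k)$ | $O(\min\{T,nk^2\})$ |
| **This work, upper bounds** | $\mathcal I$ | $8D\le8\min\{k,\sqrt n\}$ | $O(\min\{T,W^2\})$, where $W^2\le nk$ |
| **This work, lower bounds** | all sets (sensitivity); $\mathcal I^{+1}$ (regret) | $\Omega(D/\log Q)$ | $\Omega(\min\{T,W^2\})$ |

### 2.3 Negative Dependence in Matroids

The term *weak negative regression* is due to Qiu and Singla (2022). A uniformly random base has this property in balanced matroids (Feder and Mihail, 1992), but in general two of its elements can be positively correlated (Seymour and Welsh, 1975). Swap rounding gives the weaker property of negative correlation on all matroids (Chekuri et al., 2010).

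The probabilities in Theorem 4.1 are known in geometry as the Wachspress coordinates of $y$ (Warren, 1996). The equilibrium stress of Izmestiev (2010) on the edges of a polytope suggested their use here. We are not aware of an earlier statement of their negative-dependence property, and we prove it directly.

## 3 Problem Setup and Resilience

We assume that $M$ is loopless and that $k\ge1$, and we fix an optimal set $O\in\mathcal I$. Write $f(j\mid S)=f(S+j)-f(S)$ and $c(S)=\sum_{j\in S}c_j$. As in Aggarwal (2026), only value queries are counted, and the radius $\xi$ is given to the algorithm.

### 3.1 Oracles and Regret

A *$\xi$-controlled oracle* is a fixed function $\widehat f:2^U\to[0,1]$ with $|\widehat f-f|\le\xi$. A *noisy* controlled oracle answers a query $S$ with a random $Y\in[0,1]$ whose mean, given everything sampled before the answer, is $\widehat f(S)$.

In the terminology of Fourati et al. (2024), an algorithm is *$(\alpha,\beta,\gamma,\psi,\delta)$-resilient* if two conditions hold for every $\varepsilon\in(0,1/2]$ and every controlled oracle. Its output is independent and has expected value at least $(\alpha-\varepsilon)\mathrm{OPT}-\delta\xi$. It always makes $O(\psi\varepsilon^{-\beta}\log^\gamma(1/\varepsilon))$ queries.

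The stochastic full-bandit problem is the noisy model with $\xi=0$ and a known horizon $T$. The $\alpha$-regret is $R_\alpha(T)=\alpha T\,\mathrm{OPT}-\mathbb E\sum_{t\le T}Y_t$.

### 3.2 The Two Invariants

Let $x^*$ attain $W$ in (1).

**Lemma 3.1 (Basic properties).** We have $1\le D\le\min\{k,\sqrt n\}$ and $n\le W^2\le nk$. All coordinates of $x^*$ are positive, and every $u\in P$ satisfies

$$
\sum_j\min\{u_j,1/D\}\le D,
\qquad
\sum_j\frac{u_j}{\sqrt{x_j^*}}\le W.
\tag{3}
$$

In particular, $1/\sqrt{x_j^*}\le W$ for every $j$.

*Proof.* Unit vectors give $D\ge1$, and $\frac1n\mathbf 1\in P$ gives $W^2\ge n$. The upper bounds follow from $\|x\|_1\le\min\{k,n\|x\|_\infty\}$ and Cauchy–Schwarz.

If the first inequality in (3) failed, slightly shrinking the vector $(\min\{u_j,1/D\})_j$ would contradict the definition of $D$. The square root has infinite slope at zero, so $x^*>0$. The second inequality is first-order optimality at $x^*$. ∎

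### 3.3 Imported Facts

We use two standard results. First, if $h$ is submodular and $X$ is any random set with marginals $x$, then (Lovász, 1983)

$$
\mathbb E h(X)\ge\int_0^1h(\{j:x_j>\lambda\})\,d\lambda .
\tag{4}
$$

Second, let $x\in P$, $\theta\in(0,1]$ and $\Delta\in\mathbb R^U_{\ge0}$. If $H$ contains each $j$ independently with probability $\theta x_j$, then

$$
\mathbb E\max_{I\subseteq H,\ I\in\mathcal I}\Delta(I)\ge(1-e^{-\theta})\langle\Delta,x\rangle .
\tag{5}
$$

This is the $(\theta,(1-e^{-\theta})/\theta)$ contention-resolution bound for matroids (Chekuri et al., 2014).

## 4 Feasible Sampling and Exact-Oracle Guarantees

### 4.1 The Random Independent Set

Put $h(c)=\max_{I\in\mathcal I}c(I)$ for $c\in\mathbb R^U$. If $P$ contains a ball of radius $r>0$ about $y$, then $h(c)-\langle c,y\rangle\ge r\|c\|_2$. So for $y$ in the interior of $P$ there is a probability density proportional to

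$$
\exp\bigl(\langle c,y\rangle-h(c)\bigr).
\tag{6}
$$

Draw $c$ from this density. The independent set $B$ maximizing $c(B)$ is almost surely unique, and we denote its law by $\mu_y$.

**Theorem 4.1 (Weak negative regression on every matroid).** Let $B\sim\mu_y$ and $j\in U$. Then $\Pr(j\in B)=y_j$, and every nonincreasing $\phi:2^{U-j}\to\mathbb R$ satisfies

$$
\mathbb E[\phi(B-j)\mid j\in B]\ge\mathbb E\,\phi(B-j).
$$

*Proof.* Let $B^0$ and $B^1$ be the maximum-weight independent sets of the deletion $M\setminus j$ and the contraction $M/j$, respectively. Both depend only on $c_{-j}$, the weights other than $c_j$.

For $i\ne j$, let $L_i$ be the set of elements of $U-j$ heavier than $i$. By the greedy algorithm:

- $i\in B^0$ exactly when $c_i>0$ and $i\notin\operatorname{span}(L_i)$;
- $i\in B^1$ exactly when $c_i>0$ and $i\notin\operatorname{span}(L_i+j)$.

Hence $B^1\subseteq B^0$.

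Put $\zeta=c_j+c(B^1)-c(B^0)$. Then $h(c)=c(B^0)+\max\{\zeta,0\}$. Moreover, $B=B^1+j$ if $\zeta>0$, and $B=B^0$ if $\zeta<0$.

By (6), the conditional density of $\zeta$ given $c_{-j}$ is proportional to $\exp(y_j\zeta-\max\{\zeta,0\})$. This function does not depend on $c_{-j}$. Its integral is $1/y_j$ over the negative half-line and $1/(1-y_j)$ over the positive half-line. So the event $\{j\in B\}$ has probability $y_j$ and is independent of $c_{-j}$.

It follows that $\mathbb E[\phi(B-j)\mid j\in B]=\mathbb E\phi(B^1)$. Since $B^1\subseteq B-j$ almost surely, this is at least $\mathbb E\phi(B-j)$. ∎

Sampling from $\mu_y$ uses no value queries. The density (6) is log-concave and is evaluated by the greedy algorithm, so standard log-concave samplers apply to it. Our theorems concern query counts only.

### 4.2 Conditional Marginals

For $p\in[0,1]^U$, obtain $R$ from $B\sim\mu_y$ by keeping each $j\in B$ independently with probability $p_j$. We call $R$ the *$p$-sample at $y$*. It is an independent set with marginals $x_j=p_jy_j$. Define

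$$
w_j(y,p)=\mathbb E[f(j\mid R-j)\mid j\in B].
$$

This involves only values of $f$ on subsets of $B$. The next lemma shows that $w$ can play the role of a gradient.

**Lemma 4.2 (Gradient inequalities).** We have $\partial\,\mathbb Ef(R)/\partial p_j=y_jw_j$. For every $X\subseteq U$,

$$
\sum_{j\in X}(1-x_j)w_j\ge\mathbb Ef(R\cup X)-\mathbb Ef(R),
\tag{7}
$$

$$
-\sum_{j\in X}x_jw_j\ge\mathbb Ef(R\setminus X)-\mathbb Ef(R).
\tag{8}
$$

*Proof.* The coin for $j$ is independent of $B$ and of $R-j$. This gives the derivative formula, and also

$$
\mathbb E[f(R)-f(R-j)]=\mathbb E[\mathbf 1_{j\in R}f(j\mid R-j)]=x_jw_j .
$$

By submodularity, $\mathbb E[f(j\mid R-j)\mid B]$ is a nonincreasing function of $B-j$. Theorem 4.1 therefore gives $\mathbb Ef(j\mid R-j)\le w_j$. Subtracting the previous display yields

$$
\mathbb E[f(R+j)-f(R)]\le(1-x_j)w_j .
$$

Now sum over $j\in X$. By submodularity, the change from adding all of $X$ is at most the sum of the single-element changes, and the same holds for deleting all of $X$. ∎

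### 4.3 A Linear Certificate

Fix $\tau=1/4$ and a set $Z\subseteq U$ of delayed elements. We take $Z=\varnothing$ until Section 7. For $t\in[0,1]$ define

$$
s_j(t)=\begin{cases}t,&j\notin Z,\\ (t-\tau)_+,&j\in Z,\end{cases}
\qquad
p_j(t)=\frac{1-e^{-s_j(t)y_j}}{y_j}.
$$

Elementary bounds on the exponential give

$$
\max\{s_j/2,\ s_je^{-s_jy_j}\}\le p_j\le s_j .
\tag{9}
$$

Let $R_t$ be the $p(t)$-sample at $y$. For $I\in\mathcal I$, put $I_t=I\setminus Z$ when $t<\tau$, and $I_t=I$ otherwise.

**Lemma 4.3 (Linear certificate).** Let $J\subseteq[0,1]$ be measurable, and put

$$
g_j(y)=\int_Je^{t-1}p_j'(t)\,w_j(y,p(t))\,dt.
\tag{10}
$$

Then every $I\in\mathcal I$ satisfies

$$
\langle g(y),\mathbf 1_I-y\rangle\ge\int_Je^{t-1}\,\mathbb Ef(R_t\cup I_t)\,dt-\mathbb Ef(R_1).
$$

*Proof.* Put $v(t)=\mathbb Ef(R_t)$ and $\omega_j(t)=p_j'(t)w_j(y,p(t))$. By Lemma 4.2, $v'(t)=\langle\omega(t),y\rangle$ for $t\neq\tau$.

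The derivative $p_j'(t)$ is zero while $j$ is delayed, and equals $1-x_j(t)$ otherwise. Hence (7) gives

$$
\langle\omega(t),\mathbf 1_I\rangle\ge\mathbb Ef(R_t\cup I_t)-v(t).
$$

Since $y$ is a convex combination of vectors $\mathbf 1_I$ and $f\ge0$, this also shows that $v'+v\ge0$. Therefore

$$
\int_Je^{t-1}(v'+v)\,dt\le\int_0^1e^{t-1}(v'+v)\,dt=v(1)-v(0)/e\le v(1).
$$

Integrating $\langle\omega(t),\mathbf 1_I-y\rangle\ge\mathbb Ef(R_t\cup I_t)-(v'+v)$ over $J$ with weight $e^{t-1}$ proves the lemma. ∎

## 5 Robustness of the Algorithm

Fix $\rho\in(0,1/10]$ and a noisy controlled oracle of radius $\xi\le1$. In this section $f$ need only be nonnegative and submodular, and the oracle conditions need only hold on independent sets. We work in

$$
P_\rho=(1-2\rho)P+\rho x^* .
$$

Every point of $P_\rho$ is positive and lies in $(1-\rho)P$, so it is interior to $P$.

### 5.1 One-Query Estimates

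**Definition 5.1 (Probe).** A *probe of scale $\sigma$* assigns to each $y\in P_\rho$ a random pair $(p,a)\in[0,1]^U\times\mathbb R_{\ge0}^U$. Whenever $a_j\neq0$, we require

$$
p_j(1-p_j)\ge\rho/4,\qquad a_j\le\sigma\sqrt{p_j(1-p_j)} .
$$

The *field* of the probe is $g_j(y)=\mathbb E[a_jw_j(y,p)]$.

To estimate the field, draw $(p,a)$ and, independently, $B\sim\mu_y$. Form the $p$-sample $R\subseteq B$, query it, and let $Y$ be the answer. Set

$$
\widehat g_j=\frac{\mathbf 1_{j\in B}}{y_j}\cdot a_j\cdot\frac{\mathbf 1_{j\in R}-p_j}{p_j(1-p_j)}\cdot Y,
\tag{11}
$$

with $\widehat g_j=0$ when $a_j=0$.

**Lemma 5.2 (Size and bias of the estimate).** For $y\in P_\rho$,

$$
|\widehat g_j|\sqrt{y_j}\le\frac{2\sigma W}\rho,
\qquad
\mathbb E\widehat g_j^{\,2}\le\frac{\sigma^2(\mathrm{OPT}+\xi)}{y_j}.
$$

Moreover, $|\mathbb E\widehat g_j-g_j(y)|=\sigma\xi d_j$ for numbers $d_j\in[0,1]$ with $\sum_jy_jd_j^2\le1$.

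*Proof.* Condition on $(p,a,B)$. For $j\in B$ with $a_j\ne0$, the variables

$$
\chi_j=\frac{\mathbf 1_{j\in R}-p_j}{\sqrt{p_j(1-p_j)}}
$$

are orthonormal. Put $\chi_j=0$ for all other $j$. Then $|\widehat g_j|\le\sigma|\chi_j|Y/y_j$.

The first bound follows from $|\chi_j|\le2/\sqrt\rho$ and $y_j\ge\rho x_j^*\ge\rho/W^2$. For the second, the conditional mean of $Y^2\le Y$ is at most $\widehat f(R)\le\mathrm{OPT}+\xi$, and unconditionally $\mathbb E\chi_j^2\le\Pr(j\in B)=y_j$.

If $Y$ is replaced by $f(R)$ in (11), averaging over the coin for $j$ gives $\mathbf 1_{j\in B}\,a_jf(j\mid R-j)/y_j$. The mean of this quantity is $g_j(y)$. Put

$$
z_j=\mathbb E[\chi_j\,(\widehat f-f)(R)\mid p,a,B].
$$

The bias in coordinate $j$ is then at most $\sigma\,\mathbb E[\,|z_j|\mid j\in B]$ in absolute value. Bessel's inequality gives $\sum_jz_j^2\le\xi^2$. If $\xi=0$, take $d=0$. Otherwise $d_j\le1$, and Jensen's inequality gives $\xi^2y_jd_j^2\le\mathbb Ez_j^2$. Summing over $j$ completes the proof. ∎

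### 5.2 Mirror Ascent with a Bonus

The Bregman divergence of $-2\sum_j\sqrt{y_j}$ is

$$
\Psi(u,y)=\sum_j\frac{(\sqrt{u_j}-\sqrt{y_j})^2}{\sqrt{y_j}} .
$$

Define the bonus $b_j(y)=\min\{1,1/(Dy_j)\}$.

**Algorithm 1** (input: a probe of scale $\sigma$ and a budget $m$).

1. Set $y^1=(1-\rho)x^*$ and $\eta=\rho/(6\sigma W)$.
2. For $i=1,\dots,m$:
   - Compute $\widehat g^{\,i}$ at $y^i$ by (11), using one query.
   - Put $\widetilde g^{\,i}=\widehat g^{\,i}+\sigma\xi\,b(y^i)$.
   - Set $y^{i+1}=\arg\max_{u\in P_\rho}\{\eta\langle\widetilde g^{\,i},u\rangle-\Psi(u,y^i)\}$.
3. Return $\bar y$, chosen uniformly from $y^1,\dots,y^m$.

**Lemma 5.3 (Robust ascent).** Suppose that functions $A$ and $L$ on $P_\rho$ satisfy

$$
\langle g(y),\mathbf 1_O-y\rangle\ge A(y)-L(y),
\qquad
\langle g(y),\mathbf 1_I-y\rangle\ge-L(y)\quad\text{for all }I\in\mathcal I .
$$

Then $\mathbb EL(\bar y)\ge(1-2\rho)\mathbb EA(\bar y)-\mathrm{Err}$, where

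$$
\mathrm{Err}=\sigma\left[\frac{12W^2}{\rho m}+\frac{2\rho}3(\mathrm{OPT}+2\xi)+\frac52D\xi\right].
\tag{12}
$$

*Proof.* Put $u=(1-2\rho)\mathbf 1_O+\rho x^*\in P_\rho$. It is a convex combination of $\mathbf 1_O$, $x^*$ and $0$, so

$$
\langle g(y),u-y\rangle\ge(1-2\rho)A(y)-L(y).
$$

It remains to show that $\mathbb E\langle g(\bar y),u-\bar y\rangle\le\mathrm{Err}$.

*Step 1: regret for the observed vectors.* The optimality condition for $y^{i+1}$ gives the usual three-point inequality

$$
\eta\langle\widetilde g^{\,i},u-y^i\rangle\le\Psi(u,y^i)-\Psi(u,y^{i+1})
+\bigl[\eta\langle\widetilde g^{\,i},y^{i+1}-y^i\rangle-\Psi(y^{i+1},y^i)\bigr].
$$

Consider one coordinate of the bracket. Write $G=\eta\widetilde g_j^{\,i}$, $y=y_j^i$ and $y_j^{i+1}=y(1+r)^2$. Lemma 5.2 gives $G\sqrt y\le\eta\sigma(2W/\rho+1)\le1/2$. So this coordinate contributes

$$
Gy(2r+r^2)-\sqrt y\,r^2\le2Gyr-\tfrac12\sqrt y\,r^2\le2G^2y^{3/2}.
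$$

By Lemma 5.2 and $\xi\le1$, the conditional second moment of $\widetilde g_j^{\,i}$ is at most $2\sigma^2(\mathrm{OPT}+2\xi)/y_j^i$. Also $\sum_j\sqrt{y_j^i}\le W$. Since $u\in(1-\rho)P$, inequality (3) gives

$$
\Psi(u,y^1)\le\sum_j\frac{u_j}{\sqrt{y_j^1}}+\sum_j\sqrt{y_j^1}\le2W.
$$

Summing over rounds, we obtain

$$
\frac1m\sum_i\mathbb E\langle\widetilde g^{\,i},u-y^i\rangle\le\frac{2W}{\eta m}+4\eta\sigma^2W(\mathrm{OPT}+2\xi).
$$

These are the first two terms of (12).

*Step 2: the bonus pays for the bias.* Condition on the history before a round, and let $y$ be the current point. By the AM–GM inequality, $d_j\le\frac D4y_jd_j^2+\frac1{Dy_j}$. Since also $d_j\le1$, we have $d_j\le\frac D4y_jd_j^2+b_j$. Thus

$$
\langle d,u'\rangle\le D/4+\langle b,u'\rangle\qquad\text{for all }u'\in[0,1]^U .
$$

By (3), $\langle b,y\rangle\le D$. Applying the last display to $u$ and to $y$ gives

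$$
\langle g(y)-\mathbb E\widetilde g,\ u-y\rangle
\le\sigma\xi\bigl(\langle d-b,u\rangle+\langle d+b,y\rangle\bigr)
\le\sigma\xi\Bigl(\frac D4+\frac D4+2D\Bigr).
$$

This is the last term of (12). ∎

### 5.3 The Resilience Theorem

Let $\alpha=1-1/e$ if $f$ is monotone, and $\alpha=1/e$ otherwise. The same algorithm handles both cases.

**Proposition 5.4 (Guarantee for a given budget).** With $m$ queries, all to independent sets, one can find a random $S\in\mathcal I$ with

$$
\mathbb Ef(S)\ge(\alpha-5\rho)\mathrm{OPT}-6D\xi-\frac{27W^2}{\rho m}.
$$

*Proof.* Take $Z=\varnothing$ and $J=[\rho,1-\rho]$. Bounding $e^{t-1}$ by its chord gives

$$
\sigma:=\int_0^1\frac{e^{t-1}}{\sqrt{t(1-t)}}\,dt\le\frac\pi2\Bigl(1+\frac1e\Bigr)<2.2 .
$$

Draw $t$ with density $e^{t-1}/(\sigma\sqrt{t(1-t)})$, and use

$$
p=p(t),\qquad a_j=\sigma\sqrt{t(1-t)}\;e^{-ty_j}\,\mathbf 1_{t\in J}.
$$

By (9), $p_j(1-p_j)$ is at least $t(1-t)e^{-ty_j}$, and it is at least $\rho/4$ when $t\in J$. So this is a probe of scale $\sigma$, and its field is (10). Run Algorithm 1 and return a sample $R_1$ at $\bar y$.

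If $f$ is monotone, then $\mathbb Ef(R_t\cup O)\ge\mathrm{OPT}$. In general the marginals of $R_t$ are at most $1-e^{-t}$, so (4) gives $\mathbb Ef(R_t\cup O)\ge e^{-t}\mathrm{OPT}$. By Lemma 4.3, the hypotheses of Lemma 5.3 hold with

$$
A=(\alpha-2\rho)\mathrm{OPT},\qquad L=\mathbb Ef(R_1).
$$

The claim follows from $(1-2\rho)(\alpha-2\rho)\ge\alpha-3.3\rho$, together with $\sigma<2.2$, $\rho\le1/10$ and $D\ge1$. ∎

Resilience requires the last error term to be relative to $\mathrm{OPT}$. We arrange this by rescaling.

**Theorem 5.5 (Resilience with independent-set queries).** For every matroid, every $\varepsilon\in(0,1/2]$ and every $\xi$-controlled oracle, guarantee (2) is attained with a deterministic budget of $O(W^2\varepsilon^{-2}\log(2k))$ queries, all to independent sets. The algorithm is thus $(\alpha,2,0,W^2\log(2k),8D)$-resilient.

*Proof.* Query $\varnothing$ and all singletons, and put $V_0=\xi+\max_{|S|\le1}\widehat f(S)$. By subadditivity,

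$$
\xi\le V_0\le\mathrm{OPT}+2\xi\le(k+2)V_0 .
$$

If $V_0=0$, return $\varnothing$. Otherwise put $\rho=\varepsilon/10$ and $m=\lceil14W^2/\rho^2\rceil$. For each $V=2^iV_0$ with $0\le i\le\lceil\log_2(k+2)\rceil$, run the algorithm of Proposition 5.4 on the oracle $\min\{1,\widehat f/V\}$ with radius $\xi/V$. Return the output with the largest $\widehat f$-value. Since $n\le W^2$, the budget is as stated.

If $\xi\ge\mathrm{OPT}/8$, then (2) is trivial. Otherwise some guess satisfies

$$
\mathrm{OPT}+2\xi\le V\le2(\mathrm{OPT}+2\xi)\le2.5\,\mathrm{OPT}.
$$

For this guess no answer is clipped, so Proposition 5.4 applies to $f/V$. The output of that run has expected $f$-value at least

$$
(\alpha-5\rho)\mathrm{OPT}-6D\xi-\tfrac{27}{14}\rho V\ge(\alpha-\varepsilon)\mathrm{OPT}-6D\xi .
$$

The final selection loses at most $2\xi\le2D\xi$. ∎

## 6 Lower Bounds on the Sensitivity

### 6.1 Planted Instances

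Call $(x,\Delta)\in P\times\mathbb R_{>0}^U$ a *normalized pair* if $\langle\Delta,x\rangle=1$ and $\Delta(I)\le1$ for all $I\in\mathcal I$. Put $q_j=x_j\Delta_j$, so that $q(U)=1$.

Fix $\theta\in(0,1)$, and let $H$ contain each $j$ independently with probability $\theta x_j$. Define

$$
G_H(S)=\min\{1,\ \theta^2+\theta^2\Delta(S)+\Delta(S\cap H)\},
\qquad
f_H(S)=G_H(S)\,(1-q(S)).
\tag{13}
$$

The cap at $1$ makes very large queries uninformative. The factor $1-q(S)$ prevents an algorithm from doing well by taking most of the ground set.

**Lemma 6.1 (Planted optimum).** Both functions in (13) are submodular with values in $[0,1]$, and $G_H$ is monotone. If $\max_jq_j\le\theta$, then for each of them $\mathbb E_H\mathrm{OPT}\ge\theta-3\theta^2$.

*Proof.* The function $G_H$ is a nondecreasing concave function of a nonnegative additive function, so it is monotone and submodular. For $j\notin S$,

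$$
f_H(j\mid S)=G_H(j\mid S)\,(1-q(S+j))-q_jG_H(S).
$$

The first term is a product of two nonnegative nonincreasing functions of $S$, and $-q_jG_H(S)$ is nonincreasing. So $f_H$ is submodular.

Let $I\subseteq H$ be an independent set of maximum $\Delta$-weight. Since $\Delta(I)\le1$,

$$
G_H(I)\ge f_H(I)\ge\Delta(I)-\Delta(H)q(H).
$$

By (5), $\mathbb E\Delta(I)\ge\theta-\theta^2/2$. By independence, $\mathbb E[\Delta(H)q(H)]\le\theta^2+\theta\sum_jq_j^2\le2\theta^2$. ∎

**Lemma 6.2 (Weights adapted to $D$).** Every matroid has a normalized pair with $\Delta_j\le2/D$ and $q_j\le2/D^2$ for all $j$. If the matroid has two disjoint bases, this pair also satisfies $\|x\|_\infty\le1/2$.

*Proof.* Let $x$ maximize $\sum_j\log(1+Dx_j)$ over $P$, and put

$$
\Lambda=\sum_j\frac{x_j}{1+Dx_j},\qquad\Delta_j=\frac1{\Lambda(1+Dx_j)} .
$$

First-order optimality shows that $(x,\Delta)$ is normalized. Let $u$ attain $D$ in (1). Since $Du_j\le1$,

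$$
D\le\sum_ju_j\le\sum_j\frac{u_j+x_j}{1+Dx_j}\le2\Lambda .
$$

Hence $\Delta_j\le1/\Lambda\le2/D$ and $q_j\le1/(\Lambda D)\le2/D^2$.

For the last claim, let $X=\{j:x_j>1/2\}$. The point $x$ maximizes $\langle\Delta,\cdot\rangle$ over $P$, so it is a convex combination of bases of maximum $\Delta$-weight. The elements of $X$ are strictly lighter than all others. By the greedy algorithm, each of these bases therefore meets $X$ in as few elements as any base can. One of the two disjoint bases meets $X$ in at most $|X|/2$ elements. Thus $x(X)\le|X|/2$, which forces $X=\varnothing$. ∎

### 6.2 All Algorithms

**Theorem 6.3 (Sensitivity lower bound).** Consider either of the following settings:

- general submodular objectives on any matroid, with $\alpha_0=1/4$;
- monotone objectives on a matroid with two disjoint bases, with $\alpha_0=1/2$.

Let $\alpha\in(\alpha_0,1]$, put $\theta=(\alpha-\alpha_0)/12$, and assume $D^2\ge2/\theta$. Suppose that an algorithm makes at most $Q\ge1$ queries to arbitrary sets, and guarantees $\mathbb Ef(A_{\rm out})\ge\alpha\,\mathrm{OPT}-\delta\xi$ for every radius and every controlled oracle. Then

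$$
\delta\ge\frac{\theta^{5/2}D}{\log(2Q/\theta^2)} .
$$

*Proof.* Use the pair from Lemma 6.2. Let the objective $f$ be $f_H$ in the first setting and $G_H$ in the second. Let $f_0$ be the same expression with $\Delta(S\cap H)$ replaced by its mean $\theta q(S)$, so that $f_0$ does not depend on $H$. Put

$$
\ell=\log(2Q/\theta^2),\qquad\xi=\frac{4\ell}{\sqrt\theta\,D}.
$$

Define $\widehat f(S)=f_0(S)$ when $|f_0(S)-f(S)|\le\xi$, and $\widehat f(S)=f(S)$ otherwise. This is a $\xi$-controlled oracle.

Fix a set $S$. If $\Delta(S)\ge\theta^{-2}$, both minima equal $1$, so $f(S)=f_0(S)$. Otherwise $\Delta(S\cap H)$ is a sum of independent terms in $[0,2/D]$, with variance at most

$$
\theta\sum_{j\in S}q_j\Delta_j\le\frac2{\theta D^2}.
$$

By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ it lies within $2\sqrt{\ell/\theta}/D+4\ell/(3D)\le\xi$ of its mean. In both cases,

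$$
\Pr_H(\widehat f(S)\ne f_0(S))\le\theta^2/Q.
$$

Fix the algorithm's random bits, and let $S_0\in\mathcal I$ be its output when all answers come from $f_0$. By a union bound over the queries of that run, the actual output equals $S_0$ with probability at least $1-\theta^2$.

The set $S_0$ does not depend on $H$. Hence

$$
\mathbb E_Hf_H(S_0)\le2\theta^2+\theta q(S_0)(1-q(S_0)),
\qquad
\mathbb E_HG_H(S_0)\le2\theta^2+\theta q(S_0).
$$

We always have $q(S_0)(1-q(S_0))\le1/4$. In the second setting we also have $q(S_0)\le\Delta(S_0)/2\le1/2$. So in either setting, $\mathbb Ef(A_{\rm out})\le\alpha_0\theta+3\theta^2$.

Averaging the assumed guarantee over $H$ and applying Lemma 6.1 gives

$$
\delta\xi\ge\theta(\alpha-\alpha_0-6\theta)=6\theta^2 .
$$

Substituting the value of $\xi$ proves the theorem. ∎

At $\varepsilon=1/10$, both factors in (2) exceed the corresponding $\alpha_0$. So in these settings, Theorem 5.5 is within a factor $O(\log n)$ of the best sensitivity of any polynomial-query algorithm.

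**Remark 6.4 (When the loss $k\xi$ is necessary).** For a uniform matroid with $n\ge k^3$ and $n$ large, take $x_j=k/n$ and $\Delta_j=1/k$. If $\Delta(S)<\theta^{-2}$, then $|S\cap H|$ has mean at most $n^{-1/3}/\theta$, and

$$
\Pr(|S\cap H|\ge r)\le(n^{-1/3}/\theta)^r.
$$

When $Q=n^{O(1)}$, the proof therefore works with $\xi=O(1/k)$. It gives $\delta=\Omega(k)$, without the logarithm.

### 6.3 The SGS-Poisson Implementation

**Proposition 6.5.** On every matroid of rank $k\ge2$, there are a nonnegative additive $f$ and a $\xi$-controlled oracle with $\mathrm{OPT}=k\xi>0$ for which the implementation of Aggarwal (2026) returns value $0$.

*Proof.* Let $\xi=1/n$ and $f(S)=\xi|S|$. Put $\widehat f(\varnothing)=\xi$, and $\widehat f(S)=f(S)-\xi$ for $S\neq\varnothing$.

That implementation adds $k$ dummy elements, whose marginals are zero. At any set of dummies, every real element has estimated marginal $-\xi$. The preprocessing therefore stops immediately, and every swap selects the base consisting of all dummies. The output is empty. ∎

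On a uniform matroid with $n=2k$, for example, its sensitivity is $\Theta(k)$, whereas the optimum is $\widetilde\Theta(\sqrt k)$.

## 7 Full-Bandit Learning

### 7.1 A Factor Above $1/e$

To obtain regret independent of the horizon, we pay for exploration with a surplus in the approximation factor. The following is the argument of Buchbinder and Feldman (2019), carried out with our feasible samples.

**Proposition 7.1.** There is a universal constant $C$ with the following property. With $2m$ queries to a noisy controlled oracle of radius $\xi\le1$, all on independent sets, one can find a random $S\in\mathcal I$ with

$$
\mathbb Ef(S)\ge\tfrac38\mathrm{OPT}-C\,(D\xi+W^2/m).
$$

*Proof.* We run Algorithm 1 twice, each time with a probe of scale $\sigma=2/\sqrt\rho$. Let $\mathrm{Err}$ be as in (12).

*Stage 1: the delayed set.* Use the deterministic probe $p_j=a_j=1-\rho$. Its field is $g=(1-\rho)w$, and its sample $R$ has marginals $x=(1-\rho)y$. Adding (7) for $X=I$ to (8) for $X=U\setminus I$ gives

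$$
\langle w,\mathbf 1_I-x\rangle\ge\mathbb E[f(R\cup I)+f(R\cap I)]-2\mathbb Ef(R).
$$

Moreover,

$$
\langle g,\mathbf 1_I-y\rangle=(1-\rho)\langle w,\mathbf 1_I-x\rangle+\rho\langle w,\mathbf 1_\varnothing-x\rangle.
$$

So Lemma 5.3 applies with $A=(1-\rho)\mathbb E[f(R\cup O)+f(R\cap O)]$ and $L=2\mathbb Ef(R)$.

Let $Z$ be a sample $R$ at $\bar y$, and write $f_\cup=f(Z\cup O)$ and $f_\cap=f(Z\cap O)$. Since $f_\cup+f_\cap\le f(Z)+f(O)\le2\,\mathrm{OPT}$, we get

$$
\mathbb E[f_\cup+f_\cap]\le2\mathbb Ef(Z)+6\rho\,\mathrm{OPT}+\mathrm{Err}.
\tag{14}
$$

*Stage 2: delayed growth.* Condition on $Z$, and take $J=[\rho,1-\rho]\setminus[\tau,\tau+\rho]$. Draw $t$ uniformly from $[0,1]$, and use $p=p(t)$ and $a_j=e^{t-1}p_j'(t)\mathbf 1_{t\in J}$. We have $a_j\le1$, and $a_j\ne0$ implies $s_j(t)\in[\rho,1-\rho]$. By (9), this is a probe of scale $\sigma$, and its field is (10).

Apply (4) to the function $X\mapsto f(X\cup O_t)$ and the random set $R_t$. The level set at $\lambda$ is empty for $\lambda\ge1-e^{-t}$, and it avoids $Z$ for $\lambda\ge1-e^{-(t-\tau)_+}$. If $X\cap Z=\varnothing$, then $(X\cup O_t)\cap(Z\cup O)=O_t$, so $f(X\cup O_t)\ge f(O_t)-f_\cup$. Therefore

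$$
\mathbb Ef(R_t\cup O_t)\ge e^{-(t-\tau)_+}f(O_t)-\bigl(e^{-(t-\tau)_+}-e^{-t}\bigr)f_\cup .
$$

Submodularity also gives $f(O\setminus Z)\ge\mathrm{OPT}-f_\cap$. Hence the integral of the right-hand side against $e^{t-1}$ over $[0,1]$ is at least

$$
\frac{((2-\tau)e^\tau-1)\mathrm{OPT}-(e^\tau-1)f_\cap-((2-\tau)e^\tau-2)f_\cup}{e}
\ge0.458\,\mathrm{OPT}-0.105(f_\cup+f_\cap).
$$

Restricting the integral to $J$ costs at most $3\rho\,\mathrm{OPT}$.

Let $S'$ be a sample $R_1$ at the point returned by the second run. Lemmas 4.3 and 5.3, combined with (14), give

$$
\mathbb Ef(S')+0.21\,\mathbb Ef(Z)\ge(0.458-5\rho)\mathrm{OPT}-2\,\mathrm{Err}.
$$

Return $S'$ with probability $1/1.21$, and $Z$ otherwise. We have $0.458/1.21>0.378$, and

$$
\mathrm{Err}=\tfrac43\sqrt\rho\,\mathrm{OPT}+O_\rho(D\xi+W^2/m).
$$

Choosing $\rho$ to be a small enough universal constant proves the claim. ∎

### 7.2 The Minimax Regret

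**Theorem 7.2 (Minimax $1/e$-regret on every matroid).** There are universal constants $c_1,c_2,n_0>0$ such that the following holds for every loopless matroid with $n\ge n_0$ and every horizon $T$.

(a) Some learner plays only independent sets and has $R_{1/e}(T)\le c_2\min\{T,W^2\}$ for every submodular mean reward.

(b) Every learner that plays in $\mathcal I^{+1}$ has $R_{1/e}(T)\ge c_1\min\{T,W^2\}$ for some submodular mean reward with Bernoulli observations.

*Proof.* (a) The regret is always at most $T$, so assume $T\ge2$. Run Proposition 7.1 with $\xi=0$ and $m=\lceil T/200\rceil$, and play its output in the remaining rounds. There are at least $0.99T-2$ such rounds. Rewards are nonnegative and $0.99\cdot\frac38>1/e$, so

$$
R_{1/e}(T)\le\Bigl(\frac Te-\frac38(0.99T-2)\Bigr)\mathrm{OPT}+\frac{CW^2T}m\le1+200CW^2 .
$$

(b) Put $\theta=(1/e-1/4)/12$ and $n_0=\theta^{-2}$. Take $x=x^*$ and $\Delta_j=1/(W\sqrt{x_j^*})$. By Lemma 3.1, this pair is normalized, and

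$$
q_j\le1/W\le\theta,\qquad q_j\Delta_j=1/W^2,\qquad\Delta(S)\le2\quad\text{for }S\in\mathcal I^{+1}.
$$

Let the rewards be Bernoulli with mean $\lambda f_H$, where $\lambda=\frac{\theta^4}2\min\{1,W^2/T\}$.

Let $\mathbb P_H$ be the law of the sequence of actions $S_t$ and observations. Let $\mathbb P$ be its average over $H$, and let $\mathbb P^j$ be its average given $j\in H$. Since the elements of $H$ are drawn independently, $\mathbb P^j$ is the average of $\mathbb P_{H+j}$.

Under $H$ and $H+j$, the means at a set $S$ differ by at most $\lambda\Delta_j(1-q(S))\mathbf 1_{j\in S}$. Both means lie in $[\lambda\theta^2(1-q(S)),\,1/2]$. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. The chain rule and convexity of relative entropy therefore give

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P^j)\le\frac{2\lambda\Delta_j^2}{\theta^2}\sum_{t\le T}\mathbb P(j\in S_t).
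$$

By the inequalities of Pinsker and Jensen,

$$
\sum_jq_j\,\mathrm{TV}(\mathbb P,\mathbb P^j)
\le\Bigl(\frac\lambda{\theta^2W^2}\sum_{t\le T}\mathbb E\Delta(S_t)\Bigr)^{1/2}
\le\Bigl(\frac{2\lambda T}{\theta^2W^2}\Bigr)^{1/2}\le\theta .
$$

Put $\phi_j(S)=\mathbf 1_{j\in S}(1-q(S))\in[0,1]$. Then $\sum_jq_j\phi_j(S)=q(S)(1-q(S))\le1/4$. So in every round,

$$
\mathbb Ef_H(S_t)\le3\theta^2+\theta\sum_jq_j\,\mathbb E[\phi_j(S_t)\mid j\in H]\le3\theta^2+\theta\Bigl(\frac14+\theta\Bigr).
$$

By Lemma 6.1, the regret averaged over $H$ is at least

$$
\lambda T\theta\Bigl(\frac1e-\frac14-7\theta\Bigr)=\frac52\theta^6\min\{T,W^2\}.
$$

Some $H$ attains at least this average. ∎

**Remark 7.3 (Monotone rewards).** Run Proposition 5.4 with $\rho=(W^2/T)^{1/3}$ and $m=\lceil\rho T\rceil$, and then commit to its output. This gives $R_{1-1/e}(T)=O(W^{2/3}T^{2/3})$ with feasible plays; the bound is trivial when $\rho>1/10$. We prove no matching regret lower bound at this factor.

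## 8 Conclusion

The loss $8k\xi$ of Aggarwal (2026) can be reduced to $8D\xi$, with the same limiting factors and with queries to independent sets only. Under the hypotheses of Theorem 6.3, polynomially many arbitrary queries can improve this by at most a logarithm. The $1/e$-regret can be reduced to order $\min\{T,W^2\}$ and no further. Exploration in $\mathcal I^{+1}$ changes neither conclusion.

We do not close the logarithmic gap in the sensitivity outside the range of Remark 6.4. We also do not claim that the offline budget in Theorem 5.5 is optimal.

## References

- V. Aggarwal (2026). Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134.
- J.-Y. Audibert, S. Bubeck and G. Lugosi (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.
- N. Buchbinder and M. Feldman (2019). Constrained submodular maximization via a nonsymmetric technique. *Mathematics of Operations Research*. arXiv:1611.03253.
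- C. Chekuri, J. Vondrák and R. Zenklusen (2010). Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.
- C. Chekuri, J. Vondrák and R. Zenklusen (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*.
- T. Feder and M. Mihail (1992). Balanced matroids. *STOC*.
- M. Feldman, J. Naor and R. Schwartz (2011). A unified continuous greedy algorithm for submodular maximization. *FOCS*.
- Y. Filmus and J. Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*.
- F. Fourati, M.-S. Alouini and V. Aggarwal (2024). Federated combinatorial multi-agent multi-armed bandits. *ICML*.
- T. Horel and Y. Singer (2016). Maximization of approximately submodular functions. *NeurIPS*. arXiv:2411.10949.
- I. Izmestiev (2010). The Colin de Verdière number and graphs of polytopes. *Israel Journal of Mathematics*.
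- A. Kulik, T. Oliveira, R. Schwartz and M. Singh (2026). If it is good then drop it: a spiteful Poisson process for submodular maximization. arXiv:2608.05062.
- T. Lattimore, C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- Y. Lu et al. (2026). Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. Preprint.
- F. Qiu and S. Singla (2022). Submodular dominance and applications. *APPROX/RANDOM*.
- C. J. Quinn and V. Aggarwal (2026). Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- A. Risteski and Y. Li (2016). Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*.
- P. D. Seymour and D. J. A. Welsh (1975). Combinatorial applications of an inequality from statistical mechanics. *Mathematical Proceedings of the Cambridge Philosophical Society*.
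- Z. Wan and Z. Zhang (2026). Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627.
- J. Warren (1996). Barycentric coordinates for convex polytopes. *Advances in Computational Mathematics*.
- M. Zhang, L. Chen, H. Hassani and A. Karbasi (2019). Online continuous submodular maximization: from full-information to bandit feedback. *NeurIPS*.
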